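# Optimal Shrinkage Prediction without a Covariance Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shrinkage prediction in a high-dimensional Gaussian hierarchical model whose covariance is learned from an auxiliary sample of size proportional to the dimension. We assume only that the eigenvalues of the covariance are bounded away from zero and infinity. For a class of convex losses that includes generalized absolute, Linex and quadratic loss, we find the exact asymptotic minimax risk over all predictive rules. The worst case is taken over the covariances that have a given spectrum and a given spectral measure in the target direction. Not knowing the covariance costs exactly as much as adding independent Gaussian noise of a specified variance to the target. A rule that fits a separate spectral filter to each target attains this risk adaptively. The same results give the exact minimax loss in mean–variance portfolio selection, and a covariance estimator that is asymptotically never worse than any orthogonally equivariant one and can be strictly better.

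**Keywords:** asymmetric loss, coordinate-wise shrinkage, empirical Bayes, minimax prediction, nonlinear shrinkage, random matrices

## 1. Introduction

A retailer who stocks many outlets needs an upper quantile of future demand for each outlet and each region. Shrinkage improves such forecasts, but the right amount of shrinkage and the right safety margin both depend on the covariance Σ of the demands. When the number of historical records is comparable to the number of outlets, Σ cannot be estimated consistently. How well can one then predict, and with what rule?

Banerjee, Mukherjee and Paul (2021) posed this problem for priors that commute with Σ, following work on uncorrelated coordinates by Mukherjee, Brown and Rusmevichientong (2015). They assume that Σ is a multiple of the identity plus finitely many detectable spikes. Their procedure, CASP, corrects the bias of the sample eigenstructure and then applies one scalar shrinkage factor to each coordinate. Their optimality theory compares rules of that form. Heteroscedastic and autoregressive covariances appear in their experiments but lie outside the theory.

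For unstructured Σ the main tool is nonlinear shrinkage, which replaces the sample covariance $S$ by $\phi(S)$ (Ledoit and Péché, 2011; Ledoit and Wolf, 2012, 2017). Its benchmark is the class of orthogonally equivariant estimators, which ignore how a particular target sits relative to the eigenvectors of Σ. Bodnar, Derumigny and Parolya (2026) fit polynomial filters in that framework. Closest to our methodology, Lu, Goodhill and Hu (2026) fit polynomial filters in linear regression with a general covariance and attain the risk of the best spectral filter. These results compare filters with filters. They do not say whether a nonlinear rule could predict better, or what the best predictive quantile is.

We answer both questions for every covariance with bounded spectrum.

1. **The exact risk.** Under the least favorable prior on Σ, the posterior law of the target is asymptotically normal, although Σ is not learned. Its center is a spectral filter that depends on the target. This yields the minimax risk over all measurable rules, for all our losses at once (Theorem 1). We impose no regularity on the spectrum. Gaps and any number of weak, critical or detectable spikes are allowed, and the target may be aligned with the spikes.

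2. **An adaptive rule.** One rule attains this risk without knowing the spectrum (Theorem 2A). When all coordinates are predicted, it also adapts to a nonparametric family of commuting priors (Theorem 2B).

3. **The role of coordinate-wise shrinkage.** Each coordinate needs its own filter. The gain over the best common filter is a Jensen gap, and it is also present in covariance estimation (Corollary 1).

The lower bound is the main contribution. Its proof rotates Σ inside narrow spectral windows of $S$ and shows that the data can barely detect these rotations.

Section 2 gives the model, Section 3 the exact risk, and Section 4 the methodology. All proofs are in Appendix A.

## 2. Predictive model

We observe a past vector $X$ and wish to predict a future vector $Y$. They are independent given θ, and
$$X\mid\theta\sim N_n(\theta,\Sigma),\qquad Y\mid\theta\sim N_n(\theta,m_0^{-1}\Sigma),\qquad \theta\sim N_n(0,g(\Sigma)).\tag{1}$$
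A known prior mean has been subtracted. The power prior of Banerjee et al. (2021) is $g(t)=\tau t^\beta$. Independently, we observe $S=m^{-1}\sum_{j\le m}W_jW_j^T$, where the $W_j$ are i.i.d. $N_n(0,\Sigma)$.

**A1 Asymptotic regime:** $n/m\to\rho\in(0,\infty)$, and the spectrum of Σ lies in a known interval $J=[t_-,t_+]\subset(0,\infty)$.

### 2.1 Targets and loss functions

The target is $V=b^TY$ for a unit vector $b$, which may be a coordinate vector or an aggregation vector. Integrating out θ gives
$$X\sim N_n(0,v(\Sigma)),\qquad V=b^Th(\Sigma)X+\{b^Tu(\Sigma)b\}^{1/2}\xi ,\tag{2}$$
where $\xi\sim N(0,1)$ is independent of $(X,S)$ and
$$v(t)=t+g(t),\qquad h(t)=1-t/v(t),\qquad u(t)=t/m_0+t\,h(t).$$
We work with (2) and call $\gamma=(v,h,u)$ the *profile*.

**A2 Profile:** γ belongs to a known compact set $\Gamma\subset C(J)^3$ whose members have $v,u>0$. Two members with the same value of $v$ at a point have the same values of $h$ and $u$ there.

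This covers any single profile. It also covers model (1) with $g$ in any compact set of nonnegative continuous functions.

**A3 Loss:** Predicting $V$ by $q$ costs $\mathcal L(q-V)$. Here $\mathcal L\ge0$ is convex, $\mathcal L(x)\to\infty$ as $|x|\to\infty$, and $\mathcal L(x)\le Ce^{C|x|}$.

### 2.2 Bayes prediction when the covariance is known

For $s>0$ put
$$\mathcal R(s)=\min_a\mathbb E\,\mathcal L(a-s\xi),$$
and let $\mathcal F(s)$ be the minimizer. The objective is strictly convex and coercive in $a$, so $\mathcal F$ and $\mathcal R$ are well defined and continuous. By Jensen's inequality, $\mathcal R$ is nondecreasing.

| Loss | $\mathcal L(x)$ | $\mathcal F(s)$ | $\mathcal R(s)$ |
|---|---|---|---|
| Generalized absolute | $\kappa x^-+(1-\kappa)x^+$ | $s\,\Phi^{-1}(\kappa)$ | $s\,\Phi'(\Phi^{-1}(\kappa))$ |
| Linex | $e^{\kappa x}-\kappa x-1$ | $-\kappa s^2/2$ | $\kappa^2s^2/2$ |
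| Quadratic | $x^2$ | $0$ | $s^2$ |

If Σ is known, the Bayes rule is $b^Th(\Sigma)X+\mathcal F(\sigma)$ with $\sigma^2=b^Tu(\Sigma)b$. Its risk is $\mathcal R(\sigma)$.

### 2.3 A minimax benchmark for an unknown covariance

Fix $p\ge1$. Let $B=(b_1,\dots,b_p)$ have orthonormal columns, with $b_1=b$. For a single target take $p=1$. For several aggregates $AY$, let $B$ span the rows of $A$.

Let $H_n$ be the empirical spectral distribution of Σ. Define the $p\times p$ matrix-valued measure $\mu_n$ by
$$\int f\,d\mu_n=B^Tf(\Sigma)B .$$
We call $\vartheta_n=(H_n,\mu_n,\gamma)$ the *state*. It lies in the set Θ of triples $(H,\mu,\gamma)$ in which $H$ is a probability measure on $J$, μ is a positive semidefinite matrix measure on $J$ of total mass $I_p$, and $\gamma\in\Gamma$. With weak convergence of measures, Θ is compact and metrizable.

The covariances with the same $H_n$ and $\mu_n$ as Σ form the class
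$$\mathcal C=\{O\Sigma O^T:\ O\text{ orthogonal},\ OB=B\}.$$
Write $R_n(q)=\mathbb E\,\mathcal L(q(X,S)-V)$ for the risk of a rule, and define
$$R_n^*=\inf_q\ \sup_{\Sigma'\in\mathcal C}\ \mathbb E_{\Sigma'}\,\mathcal L(q(X,S)-V).$$
The infimum is over all measurable rules, including those that are told the state. Let $R_n^{\rm B}\le R_n^*$ be the Bayes risk for the uniform (Haar) prior on $\mathcal C$.

## 3. The exact predictive risk

### 3.1 A limiting model

We describe the limit of $(\Sigma,S,B)$ by operators on a Hilbert space. The construction is the Fock space of free probability (Voiculescu, Dykema and Nica, 1992).

Given a state, let $\mathcal H_0=L^2(\mu)$ be the space of functions $f:J\to\mathbb R^p$ with squared norm $\int f^Td\mu\,f$. Let $\mathsf b_1,\dots,\mathsf b_p$ be the constant coordinate vectors, and write $\mathsf b=\mathsf b_1$. Put
$$\mathcal H_j=L^2(H)\otimes\mathcal H_{j-1},\qquad \mathcal H=\bigoplus_{j\ge0}\mathcal H_j .$$
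Let $\mathsf T$ multiply the leftmost tensor factor by $t$, and let $\mathsf U\mathsf x=1\otimes\mathsf x$. Then
$$\mathsf U^*f(\mathsf T)\mathsf U=\int f\,dH,\qquad \mathsf U^*\mathcal H_0=0.\tag{3}$$
Define
$$\mathsf Z=1+\sqrt\rho\,\mathsf U,\qquad \mathsf S=\mathsf T^{1/2}\mathsf Z\mathsf Z^*\mathsf T^{1/2}.$$

**Lemma 1.** *Suppose A1 holds and $(H_n,\mu_n)\to(H,\mu)$. Form vectors from $b_1,\dots,b_p$ by applying finitely many matrices $f(\Sigma)$ and $\psi(S)$. Here $f$ is continuous, and ψ is either a polynomial or a step function whose jumps are not eigenvalues of $\mathsf S$. The inner products of these vectors converge in probability to the corresponding inner products for $(\mathsf T,\mathsf S,\mathsf b_l)$.*

**Definition 1.** *Let $\mathcal K$ be the closed span of $\{\mathsf S^j\mathsf b_l:j\ge0,\ l\le p\}$. The excess variance of the state ϑ is*
$$D(\vartheta)=\min_{\mathsf a\in\mathcal K}\big\|v(\mathsf T)^{1/2}\{h(\mathsf T)\mathsf b-\mathsf a\}\big\|^2 .\tag{4}$$
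*The total predictive variance is $s^2(\vartheta)=\int u\,d\mu_{11}+D(\vartheta)$.*

### 3.2 Posterior normality and the minimax risk

**Theorem 1.** *Suppose A1–A3 hold, and that the states converge to ϑ along a sequence of dimensions $n\to\infty$.*

*(a) Draw Σ uniformly from $\mathcal C$. There are vectors $a_n=\sum_l\phi_{n,l}(S)b_l$ such that*
$$\mathbb E\,d_{\rm TV}\Big(\mathrm{Law}(V\mid X,S),\ N\big(a_n^TX,\ s^2(\vartheta)\big)\Big)\to0 .$$

*(b) Both $R_n^*$ and $R_n^{\rm B}$ converge to $\mathcal R(s(\vartheta))$.*

*(c) $D$ is continuous on Θ. Hence $R_n^*-\mathcal R(s(\vartheta_n))\to0$ uniformly over all Σ, $B$ and γ.*

Under generalized absolute loss, for example, not knowing Σ multiplies the risk by $(1+D/\sigma^2)^{1/2}$ in the limit. The uniform prior on $\mathcal C$ is the same for every target in the span of $B$. So for aggregates $AY$ with a fixed number of rows, the limiting minimax value of the summed loss is the sum of the values in (b).

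The proof rests on two properties of $\mathsf S$. Let $F$ be the limiting spectral distribution of $S$. It has a continuous density on $(0,\infty)$. We call the open set $\mathcal B\subset(0,\infty)$ on which this density is positive the *bulk*.

**Lemma 2.** *For each compact $E\subset\mathcal B$ there is a constant $C_E$ such that, for every interval $I\subset E$ and $\mathsf P=1_I(\mathsf S)$,*
$$\|\mathsf P[\mathsf T^{-1},\mathsf S]\mathsf P\|\le C_E|I|^{3/2}.$$

**Lemma 3.** *If $\mathsf c\perp\mathcal K$, then $\mathsf c=1_{\mathcal B\cup\{0\}}(\mathsf S)\mathsf c$. If moreover $\rho\le1$, then $\mathsf c=1_{\mathcal B}(\mathsf S)\mathsf c$.*

The commutator $[\Sigma^{-1},S]$ is proportional to the score for rotations of Σ. The trivial bound in Lemma 2 is $O(|I|)$, which is not enough. The extra factor $|I|^{1/2}$ is what makes the relevant rotations undetectable. It is a macroscopic analogue of eigenstate thermalization (Cipolloni, Erdős and Schröder, 2021). Lemma 3 shows that the residual of the best filter has no mass at outlying eigenvalues, where there is no room to rotate.

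### 3.3 Explicit formulas

For $z\in\mathbb C^+$, let $w=w(z)$ be the unique solution in $\mathbb C^+$ of the Marchenko–Pastur equation
$$z=w+\rho\int\frac{tw}{w-t}\,dH(t).\tag{5}$$
For $t\in J$, define a probability measure $\nu_t$ by
$$\int\frac{\nu_t(d\lambda)}{z-\lambda}=\frac{w}{z(w-t)}.\tag{6}$$
It describes how a population eigenvector with eigenvalue $t$ spreads over the sample spectrum. This kernel is known; see Biane (1998), Bai, Miao and Pan (2007), and Ledoit and Péché (2011).

**Lemma 4.** *Let $p=1$, and let $(t,\lambda)$ have the law $\mu(dt)\nu_t(d\lambda)$.*

*(a) If $v=1$, then $D=\mathbb E\,\mathrm{Var}(h(t)\mid\lambda)$, and the best filter is $\phi(\lambda)=\mathbb E(h(t)\mid\lambda)$.*

*(b) If $v(t)=t$, then $D=\mathbb E\{\lambda\,\mathrm{Var}(h(t)\mid\lambda)\}$.*

*(c) If $\mu=H$, then $D=\mathbb E(vh^2)-\mathbb E\{\mathbb E(vh\mid\lambda)^2/\mathbb E(v\mid\lambda)\}$.*

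*(d) For every $v$, $D=0$ if and only if $h$ is constant on the support of μ.*

In (a), the best filter is a posterior mean with prior μ. Ledoit–Péché shrinkage is the same posterior mean with $H$ in place of μ.

## 4. Proposed methodology

### 4.1 An adaptive rule for a given target

Put $M_j(t;H)=\int\lambda^j\,d\nu_t(\lambda)$. The observable moments and their limits are
$$\hat m_j=\big(n^{-1}\mathrm{tr}\,S^j,\ B^TS^jB,\ n^{-1}X^TS^jX\big),$$
$$m_j(\vartheta)=\Big(\int M_j\,dH,\ \int M_j\,d\mu,\ \int M_j\,v\,dH\Big).$$
Let $\hat\vartheta$ be a measurable minimizer over Θ of
$$\sum_{j\ge0}2^{-j}\min\{1,\|\hat m_j-m_j(\vartheta)\|\}.$$
When Γ has only one element, we omit the third component. Moment matching for $H$ is standard (Bai, Chen and Yao, 2010).

Fix a degree $k$ and restrict (4) to vectors $\mathsf a=\sum_{j\le k,\,l\le p}\alpha_{jl}\mathsf S^j\mathsf b_l$. This is a least squares problem with $(k+1)p$ unknowns, whose normal equations are computed from (3). Let $\alpha_{jl}(\vartheta)$ be its solution and $D_k(\vartheta)$ its value. Put $s_k^2=\int u\,d\mu_{11}+D_k$ and $\Lambda=t_+(2+\sqrt\rho)^2$.

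**Definition 2.** *The target-wise spectral predictive rule of degree $k$ is*
$$\hat q_k=\hat a_k^TX+\mathcal F\big(s_k(\hat\vartheta)\big),\qquad \hat a_k=1\{\|S\|\le\Lambda\}\sum_{j\le k,\ l\le p}\alpha_{jl}(\hat\vartheta)\,S^jb_l .$$

The safety margin uses $s_k$ in place of σ, so it accounts for the error of the fitted filter.

Call a state *identifiable* if every profile in Γ that agrees with γ on the support of $H$ also agrees with it on the support of μ. This holds in each of three cases:

- the profile is known;
- the support of μ lies in that of $H$;
- the prior is a power prior with $\tau>0$, and $H$ is not a point mass.

**Theorem 2A.** *Under A1–A3, $\varepsilon_k:=\sup_\Theta\{\mathcal R(s_k)-\mathcal R(s)\}\to0$ as $k\to\infty$. For every compact set $\Theta_0$ of identifiable states,*
$$\limsup_{n\to\infty}\ \sup_{(\Sigma,B,\gamma):\ \vartheta_n\in\Theta_0}\big|R_n(\hat q_k)-R_n^*\big|\le\varepsilon_k .$$

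Hence the rule is asymptotically minimax, uniformly over $\Theta_0$, when $k\to\infty$ slowly enough. If the prior is known we may take $\Theta_0=\Theta$. A single rule is then asymptotically minimax on every class $\mathcal C$ simultaneously.

### 4.2 Coordinate-wise shrinkage in the disaggregated model

To predict all of $Y$, apply Definition 2 with $B=e_i$ for each $i$. Let $\mu_i$ be the spectral measure of Σ at $e_i$, so that $n^{-1}\sum_i\mu_i=H_n$. Let $\bar R_n$ denote the risk averaged over coordinates.

**Theorem 2B.** *Suppose A1–A3 hold. No identifiability condition is needed.*

*(a) We have*
$$\limsup_{n\to\infty}\ \sup_{\Sigma,\gamma}\Big|\bar R_n(\hat q_k)-\frac1n\sum_i\mathcal R\big(s(H_n,\mu_i,\gamma)\big)\Big|\le\varepsilon_k .$$

*(b) Suppose $x\mapsto\mathcal R(\sqrt x)$ is concave, as it is for the three losses in Section 2.2. Then*
$$\frac1n\sum_i\mathcal R\big(s(H_n,\mu_i,\gamma)\big)\le\mathcal R\big(s(H_n,H_n,\gamma)\big).\tag{7}$$
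*Up to a uniform $o(1)$, the right side is the minimax average risk over all covariances with spectrum $H_n$.*

In model (1), Lemma 4(c) makes the minimax value explicit. With $\bar t=\mathbb E(t\mid\lambda)$ and $\bar g=\mathbb E(g(t)\mid\lambda)$,
$$s^2(H,H,\gamma)=\frac1{m_0}\int t\,dH+\mathbb E\,\frac{\bar t\,\bar g}{\bar t+\bar g}.$$

**Remark 1. Heteroscedastic factor models.** Suppose $\Sigma-\Sigma_0$ has rank $o(n)$, where $\Sigma_0$ is diagonal with entries $t_i\in J$. Then
$$n^{-1}\sum_i\int(t-t_i)^2d\mu_i=n^{-1}\|\Sigma-\Sigma_0\|_F^2\to0 .$$
By Lemma 4(d) and the continuity of $D$, the rule attains the known-covariance Bayes risk without being told of this structure. The right side of (7) stays strictly above that risk under quadratic loss whenever $h$ is nonconstant on the support of the limiting spectrum.

### 4.3 Covariance matrices and portfolios

**Corollary 1.** *Suppose A1 holds. Fix continuous functions $v>0$ and $h$, and take $\Gamma=\{(v,h,1)\}$ with quadratic loss.*

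*(a) Consider estimating $h(\Sigma)b$ from $S$ under the loss $\|v(\Sigma)^{1/2}\{a-h(\Sigma)b\}\|^2$. The minimax risk over $\mathcal C$ is $D(\vartheta_n)+o(1)$, and $\hat a_k$ attains it up to $\varepsilon_k+o(1)$.*

*(b) Let $v=1$, and use the loss $n^{-1}\|\hat M-h(\Sigma)\|_F^2$. The matrix whose $i$th column is $\hat a_k$ for the target $e_i$ has risk at most*
$$n^{-1}\sum_iD(H_n,\mu_i,\gamma)+\varepsilon_k+o(1)\ \le\ D(H_n,H_n,\gamma)+\varepsilon_k+o(1).$$
*Every orthogonally equivariant estimator has risk at least $D(H_n,H_n,\gamma)-o(1)$. All $o(1)$ terms are uniform in Σ.*

With $v(t)=t$ and $h(t)=1/t$, the loss in (a) is twice the shortfall in the mean–variance utility $a^Tb-\tfrac12a^T\Sigma a$. For $p=1$, its limiting minimax value over all portfolio rules is therefore $\mathbb E\{\lambda\,\mathrm{Var}(1/t\mid\lambda)\}$.

## 5. Discussion

Optimal shrinkage prediction does not require a spiked covariance. The difficulty of the problem is determined by the spectrum and by the spectral measure at the target, and both can be learned from the auxiliary sample.

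The results have three limitations. First, they are first-order limits: we give no convergence rate, no data-driven choice of $k$ and no numerical study. Second, the lower bound uses Gaussian data and a bounded spectrum. Third, the benchmark assumes no structural knowledge beyond $B$. A method that exploits sparsity or banding can do better at particular members of $\mathcal C$, although by Theorem 1 it cannot do asymptotically better on average over $\mathcal C$.

## Appendix A. Proofs

Write $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}$, where $Z$ is $n\times m$ with i.i.d. $N(0,1/m)$ entries. The norm $\|Z\|$ has bounded moments and tends to $1+\sqrt\rho$ in probability. Hence $\mathbb P(\|S\|\le\Lambda)\to1$. We use two further published results.

**(F1)** (Silverstein, 1995; Silverstein and Choi, 1995.) If $H_n\to H$, the spectral distribution of $S$ converges to a law $F$. Put $\underline F=(1-\rho)\delta_0+\rho F$ and $\underline m(z)=\int(\lambda-z)^{-1}d\underline F$. Then $w=-1/\underline m$ solves (5). The function $\underline m$ extends continuously to $\mathbb R\setminus\{0\}$, where $\underline F$ has density $\mathrm{Im}\,\underline m/\pi$.

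**(F2)** (Classical boundary theory and Poltoratski's theorem; see Jakšić and Last, 2004.) For a finite real measure α put $C_\alpha(z)=\int(z-\lambda)^{-1}d\alpha$. At Lebesgue-almost every λ, the limit $C_\alpha(\lambda+i0)$ is finite, and its imaginary part is $-\pi$ times the density of α. Suppose $\omega\ge0$ is finite and $\alpha\ll\omega$. Then, almost everywhere for the singular part of ω, as $y\downarrow0$,
$$|C_\omega(\lambda+iy)|\to\infty,\qquad C_\alpha(\lambda+iy)/C_\omega(\lambda+iy)\to (d\alpha/d\omega)(\lambda).$$

### A.1 Proof of Lemma 1

We may take Σ diagonal. Consider
$$b_l^Tf_0(\Sigma)ZZ^Tf_1(\Sigma)\cdots ZZ^Tf_j(\Sigma)b_{l'}.$$
Its gradient in $Z$ has Frobenius norm $O(\|Z\|^{2j-1})$. By the Gaussian Poincaré inequality, its variance is $O(1/n)$.

Its mean is a sum over walks of length $2j$ that alternate between row and column indices. By Wick's formula the steps are paired. Each pairing identifies indices and produces a connected graph with $j$ edges and $N\le j+1$ vertices. Every edge is traversed twice, so the two ends of the walk coincide. Call this vertex the root. Since $\sum_i|b_{l,i}b_{l',i}|\le1$, the pairing contributes $O(n^{N-1-j})$. Only trees survive.

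For a tree, the walk is a depth-first traversal, and its limiting value is a product over the vertices:

- a column vertex gives $1$;
- a row vertex other than the root gives $\rho\int\prod f_i\,dH$;
- the root gives $\int\prod f_i\,d\mu_{ll'}$.

Each product runs over the visits to that vertex.

Now expand the same expression with $\mathsf Z=1+\sqrt\rho\,\mathsf U$, reading from the right. In $\mathsf Z^*$, the term $1$ opens a column vertex and $\sqrt\rho\,\mathsf U^*$ closes a row vertex. In $\mathsf Z$, the term $1$ closes a column vertex and $\sqrt\rho\,\mathsf U$ opens a row vertex. By (3) we obtain the same sum over trees. This proves the lemma when every ψ is a polynomial.

For step functions, we show by induction on the number of factors that each vector can be approximated by one with polynomial factors, both in $\mathcal H$ and, with probability tending to one, in $\mathbb R^n$. Let $x_n$ have polynomial factors. The spectral measure of $S$ at $x_n$ converges in moments. It is supported in $[0,\Lambda]$ with probability tending to one, and its limit has no atom at a jump of ψ. So $\|(\psi-\chi)(S)x_n\|$ converges to its counterpart in $\mathcal H$ for every polynomial χ, and χ can be chosen to make this limit arbitrarily small. ∎

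The tree formula has three consequences that we use below.

- It is linear in μ, and its errors are uniform in $B$. Averaging over an orthonormal basis shows that normalized traces converge to the values for $p=1$ and $\mu=H$.
- The limits are continuous in $H$, μ and the functions $f_i$.
- For $p=1$ and $\mu=\delta_t$, the moment $\langle\mathsf b,\mathsf S^j\mathsf b\rangle$ is a monic polynomial of degree $j$ in $t$. Its coefficients involve only moments of $H$ of order less than $j$.

### A.2 Preliminary identities for the resolvent

We complexify $\mathcal H$ and put
$$\mathsf R=\mathsf T^{1/2}\mathsf Z,\qquad \mathsf G=\mathsf R^*\mathsf R,\qquad \mathsf N=\mathsf T\mathsf Z,\qquad \mathsf L_w=\sqrt\rho\,\mathsf T(w-\mathsf T)^{-1}\mathsf U .$$
Thus $\mathsf S=\mathsf R\mathsf R^*$. By (3),
$$\mathsf G=\mathsf T+\sqrt\rho\,(\mathsf T\mathsf U+\mathsf U^*\mathsf T)+\rho\int t\,dH,$$
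$$\mathsf L_{w'}^*f(\mathsf T)\mathsf L_w=\rho\int\frac{t^2f(t)}{(\bar w'-t)(w-t)}\,dH.\tag{8}$$
Let $w$ be nonreal and let $z$ be given by (5). Multiplying out gives
$$w-\mathsf N=(w-\mathsf T)(1-\mathsf L_w),\qquad z-\mathsf G=(1-\mathsf L_{\bar w}^*)(w-\mathsf N).\tag{9}$$
This factorization is in the spirit of Haagerup (1997). The imaginary part of (5) reads
$$\mathrm{Im}\,z=\mathrm{Im}\,w\,\Big(1-\rho\int\frac{t^2}{|w-t|^2}\,dH\Big).\tag{10}$$

For $z\in\mathbb C^+$, (8) and (10) give $\|\mathsf L_w\|=\|\mathsf L_{\bar w}\|<1$. By (5) and the Cauchy–Schwarz inequality, $w(z)-z$ is bounded. By (F1), $w$ extends continuously to $(0,\infty)$, and it is nonreal there exactly on $\mathcal B$. For $\lambda\in\mathcal B$ and $w=w(\lambda)$, both $\mathsf L_w$ and $\mathsf L_{\bar w}$ are isometries.

Let $\mathsf x\in\mathcal H_0$. Then $\mathsf L_{\bar w}^*\mathsf x=0$ and $\mathsf R^*\mathsf x=\mathsf T^{1/2}\mathsf x$. Combining (9) with $z(z-\mathsf S)^{-1}=1+\mathsf R(z-\mathsf G)^{-1}\mathsf R^*$, we get
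$$\mathsf T^{1/2}(z-\mathsf S)^{-1}\mathsf x=\frac wz(w-\mathsf N)^{-1}\mathsf T^{1/2}\mathsf x=\frac wz(z-\mathsf G)^{-1}\mathsf R^*\mathsf x.\tag{11}$$
The operator $\mathsf L_w$ maps $\mathcal H_j$ into $\mathcal H_{j+1}$. So the compression of $(z-\mathsf S)^{-1}$ to $\mathcal H_0$ is multiplication by the right side of (6). Taking $\mu=\delta_t$ shows that $\nu_t$ is a probability measure. For bounded Borel ψ it follows that
$$\text{the compression of }\psi(\mathsf S)\text{ to }\mathcal H_0\text{ is multiplication by }\int\psi\,d\nu_t.\tag{12}$$

On $\mathcal B$, the density of $\nu_t$ is $t\,\mathrm{Im}\,w/(\pi\lambda|w-t|^2)$. It is bounded below on compact subsets, uniformly in $t$. So for a compact interval $I\subset\mathcal B$,
$$\Big\|\sum_l\phi_l(\mathsf S)\mathsf b_l\Big\|^2\ge c_I\int_I\sum_l\phi_l(\lambda)^2\,d\lambda,\qquad c_I>0.\tag{13}$$

Suppose $\rho>1$. Then $\mathsf G\ge t_-(\sqrt\rho-1)^2=:2\lambda_0$, and $\underline F$ is supported in $[2\lambda_0,\infty)$. The interval $I_0=(-\infty,\lambda_0)$ therefore meets the spectrum of $\mathsf S$ only at $0$, and $F(I_0)=1-1/\rho$. Also $w(0)<0$, so $\nu_t(\{0\})=w(0)/(w(0)-t)$ is bounded below. Hence the vectors $1_{I_0}(\mathsf S)\mathsf b_l$ are linearly independent.

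### A.3 Proof of Lemma 2

Fix $\lambda\in I$, and put $w=w(\lambda)$ and $\epsilon=|I|$. Constants may depend on $E$. In particular $\mathrm{Im}\,w\ge c>0$.

Take a unit vector $\mathsf e$ in the range of $\mathsf P$, and let $\mathsf y=\mathsf R^*\mathsf e$. Then $(\lambda-\mathsf G)\mathsf y=\mathsf R^*(\lambda-\mathsf S)\mathsf e=O(\epsilon)$. Define
$$\mathsf x_+=(\bar w-\mathsf N)\mathsf y,\qquad \mathsf x_-=(w-\mathsf N)\mathsf y .$$
Since λ is real, (9) holds for both $w$ and $\bar w$. So $(1-\mathsf L_w^*)\mathsf x_+=O(\epsilon)$. Because $\mathsf L_w$ is an isometry,
$$\|\mathsf x_+-\mathsf L_w\mathsf x_+\|^2=2\,\mathrm{Re}\,\langle\mathsf x_+,(1-\mathsf L_w^*)\mathsf x_+\rangle=O(\epsilon).$$
The same holds for $\mathsf x_-$ with $\mathsf L_{\bar w}$. Moreover,
$$\mathsf T^{1/2}\mathsf S\mathsf e=\mathsf N\mathsf y=\frac{\bar w\,\mathsf x_--w\,\mathsf x_+}{w-\bar w}.$$
Hence $\mathsf T^{1/2}\mathsf e=\mathsf e_++\mathsf e_-+O(\epsilon)$ for bounded vectors satisfying
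$$\mathsf e_+=\mathsf L_w\mathsf e_++O(\sqrt\epsilon),\qquad \mathsf e_-=\mathsf L_{\bar w}\mathsf e_-+O(\sqrt\epsilon).$$

Decompose a second unit vector $\mathsf e'$ in the range of $\mathsf P$ in the same way. Put $\kappa(f)=\rho\int t^2f\,|w-t|^{-2}dH$, so that $\kappa(1)=1$. For bounded $f$, (8) gives
$$\langle\mathsf e'_\pm,f(\mathsf T)\mathsf e_\pm\rangle=\kappa(f)\langle\mathsf e'_\pm,\mathsf e_\pm\rangle+O(\sqrt\epsilon),$$
$$\langle\mathsf e'_-,f(\mathsf T)\mathsf e_+\rangle=\rho\int\frac{t^2f}{(w-t)^2}\,dH\ \langle\mathsf e'_-,\mathsf e_+\rangle+O(\sqrt\epsilon).$$
Take $f=1$ in the second relation. Since
$$1-\mathrm{Re}\,\rho\int\frac{t^2}{(w-t)^2}\,dH=2\rho\int\frac{t^2(\mathrm{Im}\,w)^2}{|w-t|^4}\,dH\ge c,$$
we get $\langle\mathsf e'_-,\mathsf e_+\rangle=O(\sqrt\epsilon)$. So this cross term is $O(\sqrt\epsilon)$ for every $f$, and by symmetry so is the other. Therefore
$$\langle\mathsf e',\mathsf Tf(\mathsf T)\mathsf e\rangle=\kappa(f)\langle\mathsf e',\mathsf T\mathsf e\rangle+O(\sqrt\epsilon).$$

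Apply this with $f=t^{-2}$ and $f=t^{-1}$. With $\kappa_0=\kappa(t^{-2})/\kappa(t^{-1})$, we obtain $\|\mathsf P(\mathsf T^{-1}-\kappa_0)\mathsf P\|=O(\sqrt\epsilon)$. Finally,
$$\mathsf P[\mathsf T^{-1},\mathsf S]\mathsf P=\big[\mathsf P(\mathsf T^{-1}-\kappa_0)\mathsf P,\ \mathsf P(\mathsf S-\lambda)\big],$$
and $\|\mathsf P(\mathsf S-\lambda)\|\le\epsilon$. ∎

### A.4 Proof of Lemma 3

Let $\mathcal A=(0,\infty)\setminus\mathcal B$, on which $w$ is real. We first show that
$$\mathsf N\,1_{\mathcal A}(\mathsf G)=(w1_{\mathcal A})(\mathsf G).\tag{14}$$

Let $\mathsf x=f_j\otimes\dots\otimes f_1\otimes\mathsf x_0$ be real, with bounded $f_i$ and $\mathsf x_0\in\mathcal H_0$. Such vectors span a dense subspace. By (9), for $z\in\mathbb C^+$,
$$(w-\mathsf N)(z-\mathsf G)^{-1}\mathsf x=\sum_{i=0}^j(\mathsf L_{\bar w}^*)^i\mathsf x.$$
Each application of $\mathsf L_{\bar w}^*$ removes the leftmost factor $f$ and multiplies by $\sqrt\rho\int tf/(w-t)\,dH$. By (10), this scalar is bounded and its imaginary part is $O(\mathrm{Im}\,w)$.

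For a real vector $\mathsf y$, define the real measures
$$\alpha(\cdot)=\langle\mathsf y,1_{(\cdot)}(\mathsf G)\mathsf x\rangle,\qquad \beta(\cdot)=\langle\mathsf y,\mathsf N1_{(\cdot)}(\mathsf G)\mathsf x\rangle .$$
We have shown that $wC_\alpha-C_\beta$ is bounded on $\mathbb C^+$, with imaginary part $O(\mathrm{Im}\,w)$. Take imaginary parts of its boundary values on $\mathcal A$. By (F2), the absolutely continuous parts of $w\alpha$ and β agree there. Next divide by $C_\omega$, where $\omega=|\alpha|+|\beta|$. By (F2), the singular parts agree as well. So $\beta=w\alpha$ on $\mathcal A$, which proves (14).

Let $\mathcal M$ consist of the vectors in the range of $1_{\mathcal A}(\mathsf G)$ that are orthogonal to every $\mathsf G^j\mathsf T^{1/2}\mathsf b_l$. This subspace is invariant under bounded Borel functions of $\mathsf G$, and by (14) also under $\mathsf N$. Hence $\mathcal M^\perp$ is invariant under $\mathsf G$ and under $\mathsf N^*=\mathsf T+\sqrt\rho\,\mathsf U^*\mathsf T$.

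It follows that $\mathcal M^\perp$ contains $(\mathsf N^*)^j\mathsf T^{1/2}\mathsf b_l=\mathsf T^{j+1/2}\mathsf b_l$ for all $j$ and $l$, and so contains $\mathcal H_0$. Suppose it contains $\mathcal H_0,\dots,\mathcal H_i$. For $\mathsf x\in\mathcal H_i$, the vector $(\mathsf N^*)^j\mathsf G\mathsf x$ equals $\sqrt\rho\,t^{j+1}\otimes\mathsf x$ modulo these spaces. Such vectors span a dense subspace of $\mathcal H_{i+1}$. By induction, $\mathcal M=\{0\}$.

If $\mathsf c\perp\mathcal K$, then $\mathsf R^*1_{\mathcal A}(\mathsf S)\mathsf c$ lies in $\mathcal M$, because $\mathsf R^*\mathsf b_l=\mathsf T^{1/2}\mathsf b_l$. So $\mathsf S1_{\mathcal A}(\mathsf S)\mathsf c=0$, and hence $1_{\mathcal A}(\mathsf S)\mathsf c=0$.

Finally, let $\rho\le1$ and $\mathsf Z^*\mathsf x=0$. Then $\mathsf x=(-\sqrt\rho\,\mathsf U^*)^j\mathsf x\to0$ as $j\to\infty$. So $\mathsf S$ has trivial kernel. ∎

### A.5 Proof of Theorem 1(a)

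We use Stein's method with infinitesimal rotations (compare Meckes, 2008), in the characteristic function form of Tikhomirov (1980), and apply it to the posterior. The inner products in Lemma 1 have the same law for every member of $\mathcal C$, so the lemma remains valid under the uniform prior. We omit the index $n$ on the profile, which converges uniformly.

**Step 1: choice of windows.** Let $\mathsf a^*$ attain (4), and put $\mathsf c^*=v(\mathsf T)\{h(\mathsf T)\mathsf b-\mathsf a^*\}$. The normal equations say that $\mathsf c^*\perp\mathcal K$.

Fix $\delta\in(0,1)$. Below, $C$ does not depend on δ. The window $I_0$ is used only when $\rho>1$. We make three choices in order, keeping all endpoints and jumps off the countable set of eigenvalues of $\mathsf S$.

1. By Lemma 3, choose a finite union $E\subset\mathcal B$ of compact intervals with $\|\mathsf c^*-1_{E\cup I_0}(\mathsf S)\mathsf c^*\|\le\delta$.
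2. Choose step functions $\phi_l$, constant on $I_0$, with $\|\sum_l\phi_l(\mathsf S)\mathsf b_l-\mathsf a^*\|\le\delta$.
3. Partition $E$ into finitely many intervals $I_1,I_2,\dots$ of positive length at most ε, on each of which every $\phi_l$ is constant.

Define
$$a=\sum_l\phi_l(S)b_l,\qquad r=h(\Sigma)b-a,\qquad c=v(\Sigma)r,\qquad \Delta=r^TX .$$
Let $P_j=1_{I_j}(S)$. Let $Q_j$ project onto the vectors in the range of $P_j$ that are orthogonal to $B$. Write $d_j$ for its rank, and put $Q=\sum_jQ_j$. Then $Q_jB=0$ and $Q_ja=0$. By (F1), $d_j/n\to F(I_j)>0$.

By Section A.2, $B^TP_jB$ has a positive definite limit. Hence
$$Q_j=P_j-P_jB(B^TP_jB)^{-1}B^TP_j$$
with probability tending to one, and Lemma 1 applies to expressions containing $Q_j$. In the limit, $\mathsf Q_j\mathsf c^*=\mathsf P_j\mathsf c^*$ because $\mathsf c^*\perp\mathcal K$, and $\|\mathsf c-\mathsf c^*\|\le C\delta$. Therefore
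$$\|c-Qc\|\le C\delta+o_P(1),\qquad |r^TQc-D|\le C\delta+o_P(1).\tag{15}$$

For $j\ge1$ we have $F(I_j)\ge c_E|I_j|$. For $j=0$ we have $\mathsf P_0[\mathsf T^{-1},\mathsf S]\mathsf P_0=0$. Since $\sum_j\|\mathsf Q_j\mathsf c\|^2\le C$, Lemma 2 gives
$$\sum_jF(I_j)^{-2}\big\|Q_j[\Sigma^{-1},S]Q_jc\big\|^2\le C'_E\,\epsilon+o_P(1).\tag{16}$$
We take ε so small that $C'_E\epsilon\le\delta^2$.

We work on the event
$$\Omega_n=\{\|S\|\le\Lambda,\ d_j\ge nF(I_j)/2\text{ for all }j\}.$$
It depends only on $S$, and its probability tends to one. On $\Omega_n$ the left sides of (15) and (16) are bounded, so these bounds also hold in mean.

**Step 2: an exact posterior identity.** Determinants are constant on $\mathcal C$. So the posterior density of Σ with respect to the uniform law is proportional to $e^{-\Psi}$, where
$$\Psi(\Sigma)=\tfrac m2\,\mathrm{tr}(\Sigma^{-1}S)+\tfrac12X^Tv(\Sigma)^{-1}X .$$
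Let $\Xi=Q_j\Xi Q_j$ be antisymmetric and depend only on the data. Let $\partial_\Xi$ denote the derivative along $\Sigma\mapsto e^{\zeta\Xi}\Sigma e^{-\zeta\Xi}$ at $\zeta=0$. This flow fixes $B$, so it preserves $\mathcal C$ and its uniform law. For smooth $f$ we thus have
$$\mathbb E[\partial_\Xi f-f\,\partial_\Xi\Psi\mid X,S]=0.\tag{17}$$
Since $\Xi b=\Xi a=0$, we have $\partial_\Xi r=\Xi r$ and $\partial_\Xi c=\Xi c$.

Put $x_j=Q_jX$ and $c_j=Q_jc$. Let $o_1,\dots,o_{d_j}$ be an orthonormal basis of the range of $Q_j$, and fix $y\in\mathbb R$. Apply (17) with
$$\Xi_l=o_lx_j^T-x_jo_l^T,\qquad f_l=(o_l^Tc)\,e^{iy\Delta},$$
and sum over $l$. Using $\sum_l(o_l^Tc)\Xi_l=c_jx_j^T-x_jc_j^T$, we find
$$\sum_l\partial_{\Xi_l}(o_l^Tc)=(d_j-1)\,x_j^Tc,$$
$$\sum_l(o_l^Tc)\,\partial_{\Xi_l}\Delta=(x_j^Tc)(x_j^Tr)-\|x_j\|^2\,c_j^Tr,$$
$$\sum_l(o_l^Tc)\,\partial_{\Xi_l}\Psi=m\,x_j^T[\Sigma^{-1},S]c_j+(x_j^Tc)\,x_j^Tv(\Sigma)^{-1}X-\|x_j\|^2\,c_j^Tv(\Sigma)^{-1}X .$$
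Divide by $\|x_j\|^2$, which is a function of the data, and sum over $j$. This gives
$$\mathbb E\Big[e^{iy\Delta}\big\{(Qc)^Tv(\Sigma)^{-1}X-iy\,r^TQc+\mathcal E_1-\mathcal E_2\big\}\ \Big|\ X,S\Big]=0,\tag{18}$$
where
$$\mathcal E_1=\sum_j\frac{x_j^Tc}{\|x_j\|^2}\big\{d_j-1-X^TQ_jv(\Sigma)^{-1}X+iy\,x_j^Tr\big\},$$
$$\mathcal E_2=\sum_j\frac m{\|x_j\|^2}\,X^TQ_j[\Sigma^{-1},S]Q_jc .$$

**Step 3: the error terms.** Condition on $(\Sigma,S)$ in $\Omega_n$, so that $X\sim N(0,v(\Sigma))$.

The variables $x_j^Tc$ and $x_j^Tr$ have bounded moments. The quadratic form $X^TQ_jv(\Sigma)^{-1}X$ has mean $d_j$ and variance $O(n)$. Also $\|x_j\|^2$ stochastically dominates $(\min v)\chi^2_{d_j}$, so each fixed moment of $n/\|x_j\|^2$ is bounded for large $n$. By Hölder's inequality,
$$\mathbb E|\mathcal E_1|1_{\Omega_n}=(1+|y|)\,O(n^{-1/2}).$$

Put $\tau_j=\mathrm{tr}\,Q_jv(\Sigma)\ge(\min v)d_j$. Then $\tau_j/\|x_j\|^2\to1$ in $L^2$. So, up to $o(1)$ in $L^1$,
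$$\mathcal E_2=X^T\sum_j\frac m{\tau_j}\,Q_j[\Sigma^{-1},S]Q_jc .$$
The summands are orthogonal, and $m/\tau_j\le C/F(I_j)$. By (16), $\mathbb E|\mathcal E_2|1_{\Omega_n}\le C\delta+o(1)$.

Finally, $c^Tv(\Sigma)^{-1}X=\Delta$. By (15), the first two terms in the braces of (18) differ from $\Delta-iyD$ by at most $(1+|y|)(C\delta+o(1))$ in $L^1$.

**Step 4: conclusion.** Let $\varphi_n(y)=\mathbb E[e^{iy\Delta}\mid X,S]$. Steps 2 and 3 give
$$\mathbb E\,|\varphi_n'(y)+yD\varphi_n(y)|\,1_{\Omega_n}\le(1+|y|)(C\delta+o(1)),$$
with $o(1)$ independent of $y$. Integrating the derivative of $e^{Dy^2/2}\varphi_n(y)$ from $0$ yields
$$\limsup_n\mathbb E\,|\varphi_n(y)-e^{-Dy^2/2}|\le C(1+y^2)\delta .$$

The variance $\sigma_n^2=b^Tu(\Sigma)b$ is constant on $\mathcal C$ and bounded below, and it tends to $\int u\,d\mu_{11}$. The conditional characteristic function of $V-a^TX$ is $\varphi_n(y)e^{-\sigma_n^2y^2/2}$. Let $f_n$ be the corresponding density, and let $f_\infty$ be the $N(0,s^2(\vartheta))$ density. By Fourier inversion,
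$$\limsup_n\mathbb E\|f_n-f_\infty\|_\infty\le C\delta .$$
Let $\delta=\delta_n\to0$ slowly enough that this expectation tends to zero. The total variation distance is $\int(f_\infty-f_n)^+\le\int\min(f_\infty,\|f_n-f_\infty\|_\infty)$, so its mean also tends to zero. ∎

### A.6 Proofs of Theorem 1(b), 1(c) and Theorem 2A

**Lower bound.** Put $\mathcal R_M(s)=\inf_a\mathbb E\min\{\mathcal L(a-s\xi),M\}$. Since $\mathcal L$ is coercive, for large $M$ the infimum can be restricted to a fixed compact set. Dini's theorem then gives $\mathcal R_M(s)\uparrow\mathcal R(s)$.

Given the data, the posterior risk of any action is at least $\mathcal R_M(s(\vartheta))-M\,d_{\rm TV}$, where $d_{\rm TV}$ is the distance in part (a). Take expectations, let $n\to\infty$, and then let $M\to\infty$. This gives $\liminf R_n^{\rm B}\ge\mathcal R(s(\vartheta))$.

**Upper bound.** By (13), the normal equations of degree $k$ are nonsingular at every state. By the tree formula, $\alpha_{jl}$ and $s_k$ are continuous on Θ, and hence bounded. They depend on γ only through its values on the supports of $H$ and μ.

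Let $q_k$ be the rule of Definition 2 with ϑ in place of $\hat\vartheta$. Its risk is constant on $\mathcal C$. Given $S$, its error is Gaussian with mean $\mathcal F(s_k(\vartheta))$. By Lemma 1, the variance tends to $s_k^2(\vartheta)$.

The errors of both $q_k$ and $\hat q_k$ are bounded in absolute value by
$$C_k\Big(1+|V|+1\{\|S\|\le\Lambda\}\sum_{j\le k,\ l\le p}|b_l^TS^jX|\Big),$$
which is uniformly sub-Gaussian. By A3, their losses are uniformly integrable and their risks are uniformly bounded. So $R_n(q_k)\to\mathcal R(s_k(\vartheta))$. Since $D_k\downarrow D$, we get $\limsup R_n^*\le\mathcal R(s(\vartheta))$. This proves Theorem 1(b).

**Continuity.** Every state is a limit of finite-dimensional states. Indeed, we can realize an atomic approximation of μ on $o(n)$ dimensions and fill the remaining ones with quantiles of $H$.

Let $\vartheta^{(j)}\to\vartheta$, and take quadratic loss. By (b), there are instances of increasing dimensions $n_j$ whose states are within $1/j$ of $\vartheta^{(j)}$ and which satisfy $|R^*_{n_j}-s^2(\vartheta^{(j)})|\le1/j$. Applying (b) along $n_j$ gives $s^2(\vartheta^{(j)})\to s^2(\vartheta)$. Thus $s^2$ and $D$ are continuous.

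The uniform statement in (c) follows from the compactness of Θ, and it holds equally for $R_n^{\rm B}$. By Dini's theorem $s_k\downarrow s$ uniformly, so $\varepsilon_k\to0$.

**Adaptation.** Suppose $\vartheta_n\to\vartheta$. By Section A.1, $\hat m_j\to m_j(\vartheta)$ in probability. For the third component, note that given $S$ it has mean $n^{-1}\mathrm{tr}\,S^jv(\Sigma)$ and variance $O(\|S\|^{2j}/n)$. By compactness, the distance from $\hat\vartheta$ to the set
$$\{\vartheta':\ m_j(\vartheta')=m_j(\vartheta)\text{ for all }j\}$$
tends to zero in probability.

The polynomial $M_j(t;H)$ is monic of degree $j$ and involves only lower moments of $H$. So the first components of the $m_j$ determine $H$ recursively. The other components then determine μ and the measure $v\,dH$. By A2, every state in the displayed set has the same $H$ and μ as ϑ, and the same profile on the support of $H$.

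If ϑ is identifiable, $\alpha_{jl}$ and $s_k$ are therefore constant on that set. Hence $\hat q_k-q_k\to0$ in probability. By uniform integrability,
$$R_n(\hat q_k)\to\mathcal R(s_k(\vartheta)).\tag{19}$$
Every sequence of states in $\Theta_0$ has a subsequence converging in $\Theta_0$. So (19) and Theorem 1(b) prove Theorem 2A. ∎

### A.7 Proofs of Theorem 2B and Corollary 1

By compactness, it suffices to consider sequences with $H_n\to H$ and converging profiles.

**Theorem 2B(a).** Put $\eta_n^2=n^{-1}+\int\mathrm{dist}(t,\mathrm{supp}\,H)\,dH_n$, which tends to zero. Since $n^{-1}\sum_i\mu_i=H_n$, all but at most $\eta_nn$ coordinates satisfy
$$\int\mathrm{dist}(t,\mathrm{supp}\,H)\,d\mu_i\le\eta_n .$$
Along any sequence of such coordinates, every limit state is identifiable. By (19), their risks equal $\mathcal R(s_k(H_n,\mu_i,\gamma))+o(1)$, uniformly. The remaining coordinates have bounded risks and contribute $o(1)$ to the average.

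**Theorem 2B(b).** For a fixed polynomial filter, the objective in (4) is linear in μ. So $s^2$ is an infimum of linear functions of μ, and is concave. Since $\mathcal R(\sqrt{\cdot})$ is concave and nondecreasing, (7) follows. Together with (a), this bounds the minimax risk from above.

For the lower bound, replace Σ by $O\Sigma O^T$, where $O$ is Haar distributed on the full orthogonal group. For continuous $f$, the integral $\int f\,d\mu_i$ has mean $\int f\,dH_n$ and variance $O(1/n)$. So $\mu_i\to H$ in probability. Given its class $\mathcal C$ for $B=e_i$, the covariance is uniform on that class. The uniform convergence of $R_n^{\rm B}$ then shows that every coordinate has Bayes risk at least $\mathcal R(s(H,H,\gamma))-o(1)$.

**Corollary 1.** For any estimator $a(S)$, the rule $a(S)^TX$ has quadratic risk
$$1+\mathbb E\|v(\Sigma)^{1/2}\{a(S)-h(\Sigma)b\}\|^2 .$$
Here $\hat a_k$ depends only on $S$. So part (a) follows from Theorems 1 and 2A, and the upper bound in (b) follows from Theorem 2B. The risk of an equivariant estimator is constant on the full orthogonal orbit. It therefore equals its Haar average, to which the preceding lower bound applies. ∎

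### A.8 Proof of Lemma 4

By (12), for a polynomial φ and $\mathsf r=\{h(\mathsf T)-\phi(\mathsf S)\}\mathsf b$,
$$\|\mathsf r\|^2=\mathbb E\{h(t)-\phi(\lambda)\}^2,\qquad \|\mathsf R^*\mathsf r\|^2=\langle\mathsf r,\mathsf S\mathsf r\rangle=\mathbb E\,\lambda\{h(t)-\phi(\lambda)\}^2.\tag{20}$$
The first identity gives (a).

For (b), (11) shows that $\mathsf T^{1/2}\mathcal K$ is the closure of $\mathsf R^*\mathcal K$. Also $\mathsf T^{1/2}h(\mathsf T)\mathsf b=\mathsf R^*h(\mathsf T)\mathsf b$. So $D=\inf_\phi\|\mathsf R^*\mathsf r\|^2$, and the second identity in (20) applies.

For (c), the inner products are limits of normalized traces. Cyclicity of the trace gives
$$\langle\phi(\mathsf S)\mathsf b,v(\mathsf T)\phi(\mathsf S)\mathsf b\rangle=\langle v(\mathsf T)\mathsf b,\phi(\mathsf S)^2\mathsf b\rangle .$$
The objective in (4) is then $\mathbb E\,v(t)\{h(t)-\phi(\lambda)\}^2$, which we minimize for each λ.

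For (d), $D$ lies between $\min v$ and $\max v$ times the value in (a). That value is zero if and only if $h(t)$ is almost surely a function of λ. Every $\nu_t$ has a positive density on $\mathcal B$, so this happens exactly when $h$ is constant on the support of μ. ∎

## References

Z. Bai, J. Chen and J. Yao (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Australian & New Zealand Journal of Statistics* 52, 423–437.

Z. Bai, B. Miao and G. Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Annals of Probability* 35, 1532–1572.

T. Banerjee, G. Mukherjee and D. Paul (2021). Improved shrinkage prediction under a spiked covariance structure. *Journal of Machine Learning Research* 22.

P. Biane (1998). Processes with free increments. *Mathematische Zeitschrift* 227, 143–174.

T. Bodnar, A. Derumigny and N. Parolya (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

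G. Cipolloni, L. Erdős and D. Schröder (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Communications in Mathematical Physics* 388, 1005–1048.

U. Haagerup (1997). On Voiculescu's R- and S-transforms for free non-commuting random variables. *Fields Institute Communications* 12, 127–148.

V. Jakšić and Y. Last (2004). A new proof of Poltoratskii's theorem. *Journal of Functional Analysis* 215, 103–110.

O. Ledoit and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151, 233–264.

O. Ledoit and M. Wolf (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Annals of Statistics* 40, 1024–1060.

O. Ledoit and M. Wolf (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Review of Financial Studies* 30, 4349–4388.

T. Lu, G. J. Goodhill and H. Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

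E. Meckes (2008). Linear functions on the classical matrix groups. *Transactions of the American Mathematical Society* 360, 5355–5366.

G. Mukherjee, L. D. Brown and P. Rusmevichientong (2015). Efficient empirical Bayes prediction under check loss using asymptotic risk estimates. arXiv:1511.00028.

J. W. Silverstein (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis* 55, 331–339.

J. W. Silverstein and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* 54, 295–309.

A. N. Tikhomirov (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25, 790–809.

D. Voiculescu, K. Dykema and A. Nica (1992). *Free Random Variables*. American Mathematical Society.
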